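# Subsampling Enables Black-box Credit Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual credit attribution requires a model to list the data records it relies on, so that deleting any unlisted record barely changes either the output or the list. We determine how long the list must be when credit is added to an arbitrary model that sees each record independently with probability $p$. The answer has a sharp threshold, set by the attribution parameters $(\varepsilon,\delta)$. If $p<1-e^{-\varepsilon}$, a $b$-bit output needs $b\cdot\exp(\Theta(1/\delta))$ credits in the worst case, however large the data set is. The upper bound assumes nothing about the model or the data, and it preserves the output distribution of the subsampled model exactly. If $p>1-e^{-\varepsilon}$, a single output bit can require $n^{\Omega(1)}$ credits on $n$ records, even for constant $\delta$.

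## 1 Introduction

Credit attribution, the task of naming the data behind a model's output, arises throughout machine learning. It is used to explain predictions (Koh and Liang, 2017), to detect memorization (Feldman and Zhang, 2020), and to decide what data owners should be paid (Ghorbani and Zou, 2019). Livni, Moran, Nissim and Pabbaraju (2024) gave the task a formal guarantee, *counterfactual credit attribution* (CCA). A mechanism returns an output together with a set of credited records, and it must treat every other record much as a differentially private algorithm would. Crediting the whole data set always meets this requirement, so the guarantee is useful only when the credited set is small.

Livni et al. built special-purpose learners with small credited sets. Cohen and Zhang (2026) proposed *retrofitting*, in which credit is added to a given model. They showed that computing a nearly optimal retrofit can take exponentially many queries. This leaves open whether a retrofit with few credits exists at all. For a model that reads its entire data set it need not exist, since a parity depends on every record. Random subsampling removes this obstacle, because it leaves any model with only a few influential records (Soloff, Barber and Willett, 2024a). We therefore ask: *How many records must be credited to retrofit an arbitrary subsampled model?* We first answer this below a critical sampling rate, and then show that the answer changes completely above that rate.

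### 1.1 Preview of Main Results

**Definition 1 (CCA, informal version).** A mechanism returning an output $y$ and a credited set $R$ is $(\varepsilon,\delta)$-CCA if, for every data set and every record $i$, the law of $(y,R)$ given $i\notin R$ is $(\varepsilon,\delta)$-indistinguishable from the law of $(y,R)$ when $i$ is deleted.

It is tempting to credit just the records whose influence on the output exceeds $\delta$. For a subsampled model with $b$ output bits, there are $O(b/\delta^2)$ of them. However, the credited set is itself published. Deleting an uncredited record may change which records look influential, in which case that record needs credit too, and so on. Our results describe when this cascade can be stopped and at what cost.

**Theorem 2 (Main result, informal version).** *Fix $p$ and $\varepsilon$, and let $\delta$ be small. Consider models with $b$-bit outputs that see each of $n$ records with probability $p$. For large $n$, the worst-case number of credits needed for an $(\varepsilon,\delta)$-CCA retrofit is*
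$$
b\cdot e^{\Theta(1/\delta)}\quad\text{if } p<1-e^{-\varepsilon},
\qquad\qquad
n^{\Omega(1)}\quad\text{if } p>1-e^{-\varepsilon}.
$$

To our knowledge, the only general upper bound previously available is $pn$, obtained by crediting the whole subsample. Our results:

- apply to every model and every data set, with no distributional assumption;
- give a number of credits that is independent of $n$ and linear in the output length;
- determine the dependence on $\delta$ up to the constant in the exponent; and
- identify exactly the sampling rates at which independence of $n$ is possible.

## 2 Counterfactual Credit Attribution

A data set $S$ is a finite subset of a universe $\mathcal U$ of records. A *$b$-bit model* $A$ is a randomized map from data sets to $\{0,1\}^b$. It may, for example, train a classifier and label a fixed test point, or answer a fixed prompt from a document collection. A *mechanism* maps $S$ to a random pair $(y,R)$ with $R\subseteq S$. We write $\mathbb P_S$ and $\mathbb E_S$ for its law and expectation on input $S$.

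**Definition 3 (Livni et al., 2024).** A mechanism is $(\varepsilon,\delta)$-CCA if, for every $S$, every $i\in S$ with $\mathbb P_S\{i\in R\}<1$, and every set $E$ of pairs $(y,R)$,
$$
\mathbb P_S\{E\mid i\notin R\}\le e^{\varepsilon}\,\mathbb P_{S\setminus i}\{E\}+\delta
\quad\text{and}\quad
\mathbb P_{S\setminus i}\{E\}\le e^{\varepsilon}\,\mathbb P_S\{E\mid i\notin R\}+\delta. \tag{1}
$$

If $R$ is always empty, this is differential privacy (Dwork et al., 2006).

The first inequality implies $\mathbb P_S\{E,\ i\notin R\}\le e^\varepsilon\mathbb P_{S\setminus i}\{E\}+\delta$, which also holds trivially when $i$ is always credited. Applying this once for each record of $V\cap S$ gives, for any finite set $V$,
$$
\mathbb P_S\{E,\ R\cap V=\emptyset\}\le e^{\varepsilon|V|}\big(\mathbb P_{S\setminus V}\{E\}+|V|\delta\big). \tag{2}
$$

## 3 Subsampling and Retrofitting

Let $S_p$ be the random subset that keeps each record of $S$ independently with probability $p\in(0,1)$. Let $A_p(S)$ denote the law of $A(S_p)$.

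**Definition 4.** A mechanism is *$\eta$-faithful* to $A_p$ if, on every $S$, the law of $y$ is within total variation distance $\eta$ of $A_p(S)$. An *$(\varepsilon,\delta)$-retrofit* of $A_p$ is an $(\varepsilon,\delta)$-CCA mechanism that is $0$-faithful to $A_p$. The *credit complexity* is
$$
k^*(n;b,p,\varepsilon,\delta)=\sup_{A}\ \inf_{\text{retrofits of }A_p}\ \sup_{|S|\le n}\ \mathbb E_S|R|,
$$
where $A$ ranges over all $b$-bit models on all universes.

Returning $y=A(S_p)$ and $R=S_p$ is a $(0,0)$-retrofit, so $k^*\le pn$.

### 3.1 Influence after Subsampling

Soloff et al. (2024a) proved that the squared leave-one-out perturbations of any bagged predictor with bounded output have a bounded sum. We use the following version for distributions, which has a standard entropy proof.

**Lemma 5.** *For every $b$-bit model $A$, every data set $V$ and every $q\in(0,1)$,*
$$
\sum_{j\in V} d_{\rm TV}\big(A_q(V),A_q(V\setminus j)\big)^2\le \frac b2\cdot\frac q{1-q}.
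$$

Collect these influences in a vector $h(V)\in\ell_2(\mathcal U)$, with coordinates
$$
h_j(V)=d_{\rm TV}\big(A_q(V),A_q(V\setminus j)\big).
$$
In particular, $h_j(V)=0$ for $j\notin V$.

### 3.2 Spectral Crediting

We regard $h$ as a bounded vector-valued model and subsample it in turn. Its Fourier coefficients on a data set $S$ are the vectors
$$
\hat h_S(T)=\mathbb E\Big[h(S_q)\prod_{j\in T}\chi_j(S_q)\Big],\qquad
\chi_j(V)=\frac{\mathbf 1\{j\in V\}-q}{\sqrt{q(1-q)}},\qquad T\subseteq S.
$$
The mechanism credits whole sets $T$, at rates determined by these coefficients.

> **Algorithm 1: Spectral crediting**
>
> **Input:** model $A$, data set $S$, rate $q$, range $\tau>0$.
>
> 1. Draw $t$ uniformly from $[0,\tau]$.
> 2. Independently for each nonempty $T\subseteq S$, draw $N_T\sim\mathrm{Poisson}(\lambda_S(T))$, where $\lambda_S(T)=e^{t}\,2^{-|T|}\,\|\hat h_S(T)\|^2$.
> 3. Independently draw $y\sim A_{q^2}(S)$.
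>
> **Output:** $y$ and $R=\bigcup\{T:N_T\ge1\}$.

Algorithm 1 has a one-sided stability property. A further round of subsampling turns it into the two-sided condition (1).

> **Algorithm 2: Retrofit of $A_p$**
>
> **Input:** model $A$, data set $S$, parameters $\varepsilon,\delta>0$ and $p<1-e^{-\varepsilon}$.
>
> 1. Set $p_*=1-e^{-\varepsilon}$, $\;q=\sqrt{p/p_*}$, $\;\omega=q/(1-q)$ and $\tau=\sqrt{8\pi\omega}\,(e^\varepsilon-1)/\delta$.
> 2. Draw $S_{p_*}$.
>
> **Output:** the result of Algorithm 1 on $(A,S_{p_*},q,\tau)$.

## 4 Credit Guarantees for Subsampled Models

We first state the guarantee for Algorithm 2, and then show that its dependence on $b$ and $\delta$ is necessary. All proofs are in Appendix A.

### 4.1 Main Result: Credits Independent of the Data Set Size

**Theorem 6.** *Let $\varepsilon,\delta>0$ and $p<1-e^{-\varepsilon}$. For every $b$-bit model $A$, Algorithm 2 is an $(\varepsilon,\delta)$-retrofit of $A_p$. On every data set $S$,*
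$$
\mathbb E_S|R|\le\frac{b\,\omega}{4}\exp\left(\frac{\sqrt{8\pi\omega}\,(e^\varepsilon-1)}{\delta}\right),
$$
*where $\omega$ is defined in Algorithm 2 and depends only on $p$ and $\varepsilon$.*

The theorem covers both light and heavy subsampling. A model that keeps half of the data can be retrofitted for any $\varepsilon>\log2$, and one that keeps $90\%$ for any $\varepsilon>\log 10$. For small $\varepsilon$, the choice $p=(1-e^{-\varepsilon})/4$ gives $\omega=1$ and $b\,e^{O(\varepsilon/\delta)}$ credits.

### 4.2 Tightness of the Credit Bound

The matching lower bound holds at every sampling rate, even when the output law may be slightly altered.

**Theorem 7.** *Fix $p\in(0,1)$ and $\varepsilon\ge0$. There are constants $c,C,\delta_0>0$ with the following property. For all $b\ge1$ and $\delta\in(0,\delta_0]$, there is a $b$-bit model $A$ such that every $(\varepsilon,\delta)$-CCA mechanism that is $\delta_0$-faithful to $A_p$ satisfies*
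$$
\mathbb E_S|R|\ge b\,e^{c/\delta}
$$
*on some data set of size at most $(b\,e^{1/\delta})^C$.*

The hard data set has layers of geometrically growing size. In each layer, the relevant records are hidden among decoys, and their locations are encoded in the relevant records of the next layer. A mechanism cannot credit a relevant record without also crediting enough of the records that located it, except with probability $O(\delta)$. Credit therefore propagates through $\Omega(1/\delta)$ layers.

For one output bit, the two theorems give the joint dependence on $n$ and $\delta$.

**Corollary 8.** *Fix $p<1-e^{-\varepsilon}$. Uniformly over large $n$ and $\delta\in[0,\delta_0]$,*
$$
\log k^*(n;1,p,\varepsilon,\delta)=\Theta\big(\min\{1/\delta,\ \log n\}\big).
$$

Thus $n^{o(1)}$ credits suffice exactly when $\delta\log n\to\infty$.

## 5 Extensions

We next treat sampling rates that Theorem 6 does not cover, and then consider the cost of running the retrofit.

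### 5.1 Hardness above the Critical Rate

**Theorem 9.** *Fix $\varepsilon\ge0$ and $p\in(1-e^{-\varepsilon},1)$. There are constants $c,\delta_0>0$ with the following property. For every sufficiently large $n$, there is a one-bit model $A$ such that every $(\varepsilon,\delta_0)$-CCA mechanism that is $\delta_0$-faithful to $A_p$ satisfies $\mathbb E_S|R|\ge n^c$ on some data set of size at most $n$.*

The threshold has a simple explanation. When the cascade reaches a layer, it covers roughly a $p$ fraction or more of the relevant records there. If reaching that layer is unlikely, then learning that a given record is uncredited makes it less likely still, by a factor of about $1-p$. Definition 3 tolerates a factor of only $e^{-\varepsilon}$. So when $1-p<e^{-\varepsilon}$, the cascade cannot fade out gradually.

**Corollary 10.** *Fix $b\ge1$, $p\in(0,1)$ and $\varepsilon\ge0$. Then $\sup_n k^*(n;b,p,\varepsilon,\delta)$ is finite for every $\delta>0$ if and only if $p\le1-e^{-\varepsilon}$.*

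### 5.2 A Hard Cap and Finitely Many Queries

Algorithm 1 uses exact expectations, and Theorem 6 bounds only the expected number of credits. Both restrictions can be removed.

**Corollary 11.** *Fix $b$, $\delta\in(0,1)$ and $p<1-e^{-\varepsilon}$. For every $b$-bit model $A$, there is an $(\varepsilon,\delta)$-retrofit of $A_p$ that never credits more than $b\,e^{C/\delta}$ records, where $C=C(p,\varepsilon)$. It accesses $A$ only by running it on $\mathrm{poly}(|S|)$ subsets of $S$. The polynomial depends on $b,p,\varepsilon,\delta$, but not on $A$.*

## 6 Discussion and Related Work

We first relate CCA to influence-based attribution. We then compare our results with earlier work and identify the techniques we borrow.

### 6.1 Is Influence Enough for Attribution?

Many attribution methods rank records by their effect on a model trained on random subsets (Feldman and Zhang, 2020; Ilyas et al., 2022). By Lemma 5, a list of $O(b/\delta^2)$ records accounts for every individual influence larger than $\delta$. By Theorem 7, requiring the list itself to be stable raises the worst-case length to $b\,e^{\Omega(1/\delta)}$. No method that reports polynomially many records in $1/\delta$ can therefore satisfy CCA for all models.

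### 6.2 Prior Work on Credit Attribution and Subsampling

Livni et al. (2024) introduced CCA and studied it for PAC learning. There the designer chooses the learner and needs only to achieve small error. Cohen and Zhang (2026), the closest work to ours, study autoregressive models. They show that CCA does not compose across tokens, and that black-box retrofitting under a weak optimality requirement takes a number of queries exponential in the output length. Their lower bound concerns finding a retrofit that is nearly the best one for a given model. Our results concern how good the best retrofit can be, and our lower bounds hold with unlimited access to the model.

Lemma 5 for one output bit is, up to a constant, the stability bound of Soloff et al. (2024a). Soloff et al. (2024b) treat more general output spaces. These results control the effect of deleting a *random* record. Theorem 6 controls the effect of deleting *any* uncredited record, on both the output and the credits.

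Several other ingredients are borrowed.

- Biased Fourier expansions and the spectral sample are standard (O'Donnell, 2014).
- Randomizing a threshold to make a decision stable is a basic tool of replicable learning (Impagliazzo et al., 2022).
- The use of subsampling to obtain a two-sided guarantee when $e^{-\varepsilon}\le1-p$ appears in Li, Qardaji and Su (2012).
- Our hard instance combines layered expander codes, in the style of Spielman (1996), with the packing arguments of differential privacy (Hardt and Talwar, 2010).

The new elements are the crediting rule and its analysis, the cascade of hidden addresses, and the proof that $1-e^{-\varepsilon}$ is the exact threshold for retrofitting.

### 6.3 Conclusion

Every subsampled model can be retrofitted with a number of credits independent of the data set size exactly when $p\le1-e^{-\varepsilon}$. The guarantee is useful only for moderate $\delta$. For the values $\delta\ll1/n$ customary in differential privacy, Corollary 8 rules out any general retrofit with $n^{o(1)}$ credits.

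We have not determined the best exponent in Theorem 9, or the dependence on $\delta$ at the critical rate itself. Our implementation also uses a number of queries exponential in $b$. Finding natural classes of models that avoid the cascade is a direction for further work.

## Appendix A: Proofs

### A.1 Proof of Lemma 5

Let $y=A(V_q)$ and $\xi_j=\mathbf 1\{j\in V_q\}$. Let $P$ be the law of $y$, and let $P_0,P_1$ be its laws given $\xi_j=0$ and $\xi_j=1$. Then $P_0=A_q(V\setminus j)$ and $P=(1-q)P_0+qP_1$. Hence
$$
d_{\rm TV}(P_0,P)=h_j(V),\qquad d_{\rm TV}(P_1,P)=\frac{1-q}{q}\,h_j(V).
$$
By Pinsker's inequality,
$$
I(\xi_j;y)=(1-q)\,\mathrm{KL}(P_0\|P)+q\,\mathrm{KL}(P_1\|P)\ge2\,\frac{1-q}{q}\,h_j(V)^2.
$$
The $\xi_j$ are independent, so $\sum_jI(\xi_j;y)\le I(V_q;y)\le b\log2\le b$. ∎

### A.2 Proof of Theorem 6

Steps 1–3 concern Algorithm 1, run on an arbitrary data set $S$.

*Step 1: Counting credits.* The products $\prod_{j\in T}\chi_j$ form an orthonormal basis for functions of $S_q$. Parseval's identity and Lemma 5 give
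$$
\sum_{T\subseteq S}\|\hat h_S(T)\|^2=\mathbb E\|h(S_q)\|^2\le b\omega/2. \tag{3}
$$
Since $|T|2^{-|T|}\le1/2$, we obtain
$$
\mathbb E_S|R|\le\mathbb E\sum_T|T|\lambda_S(T)\le b\omega e^\tau/4.
$$

*Step 2: The effect of one deletion.* Fix $i\in S$ and $t$. Let
$$
\Lambda=\sum_{T\ni i}\lambda_S(T)
$$
be the total rate at which $i$ is credited. We bound the effect of $i$ in terms of $\Lambda$.

On subsets that omit $i$ we have $\chi_i=-\sqrt\omega$. Substituting this into the Fourier expansion of $h$ shows that
$$
\hat h_{S\setminus i}(T)=\hat h_S(T)-\sqrt\omega\,\hat h_S(T\cup i),\qquad T\subseteq S\setminus i.
$$
By the triangle inequality,
$$
\sum_{\emptyset\ne T\subseteq S\setminus i}\Big(\sqrt{\lambda_S(T)}-\sqrt{\lambda_{S\setminus i}(T)}\Big)^2
\le\omega\sum_{T\subseteq S\setminus i}e^t2^{-|T|}\|\hat h_S(T\cup i)\|^2=2\omega\Lambda. \tag{4}
$$

Next, $h_i$ vanishes on subsets that omit $i$, and $\chi_i=1/\sqrt\omega$ on all other subsets. The $i$th coordinate of $\hat h_S(\{i\})$ is therefore $\mathbb E h_i(S_q)/\sqrt\omega$. The laws $A_{q^2}(S)$ and $A_{q^2}(S\setminus i)$ are the averages of $A_q(S_q)$ and $A_q(S_q\setminus i)$. By convexity, and since $t\ge0$,
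$$
d_{\rm TV}\big(A_{q^2}(S),A_{q^2}(S\setminus i)\big)\le\mathbb Eh_i(S_q)\le\sqrt\omega\,\|\hat h_S(\{i\})\|\le\sqrt{2\omega\Lambda}. \tag{5}
$$

*Step 3: One-sided stability.* Two vectors of independent Poisson variables, with means $(\lambda_T)$ and $(\lambda_T')$, have Hellinger affinity
$$
\rho=\exp\Big(-\tfrac12\sum_T\big(\sqrt{\lambda_T}-\sqrt{\lambda'_T}\big)^2\Big).
$$
Their total variation distance thus satisfies
$$
d_{\rm TV}^2\le1-\rho^2\le\sum_T\big(\sqrt{\lambda_T}-\sqrt{\lambda_T'}\big)^2. \tag{6}
$$

Given $t$, the event $i\notin R$ has probability $e^{-\Lambda}$. It is independent of $y$ and of the counts $N_T$ with $i\notin T$. Combining (4), (5) and (6), every event $E$ satisfies
$$
\mathbb P_S\{E,\ i\notin R\mid t\}\le e^{-\Lambda}\Big(\mathbb P_{S\setminus i}\{E\mid t\}+2\sqrt{2\omega\Lambda}\Big).
$$
As a function of $t$, the rate $\Lambda$ is a constant multiple of $e^t$. Consequently,
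$$
\int_0^\tau e^{-\Lambda}\sqrt\Lambda\,dt\le\int_0^\infty e^{-u}u^{-1/2}\,du=\sqrt\pi.
$$
Averaging over $t$ gives
$$
\mathbb P_S\{E,\ i\notin R\}\le\mathbb P_{S\setminus i}\{E\}+\delta_1,\qquad\delta_1=\sqrt{8\pi\omega}/\tau. \tag{7}
$$

*Step 4: The outer subsample.* Probabilities now refer to Algorithm 2. With probability $e^{-\varepsilon}$ the outer subsample omits $i$, and the result then has law $\mathbb P_{S\setminus i}$. Otherwise, we apply (7) conditionally on the rest of the subsample. This gives
$$
e^{-\varepsilon}\,\mathbb P_{S\setminus i}\{E\}\le\mathbb P_S\{E,\ i\notin R\}\le\mathbb P_{S\setminus i}\{E\}+p_*\delta_1.
$$
Dividing by $\mathbb P_S\{i\notin R\}\in[e^{-\varepsilon},1]$ yields
$$
e^{-\varepsilon}\,\mathbb P_{S\setminus i}\{E\}\le\mathbb P_S\{E\mid i\notin R\}\le e^\varepsilon\,\mathbb P_{S\setminus i}\{E\}+(e^\varepsilon-1)\delta_1.
$$
Our choice of $\tau$ makes the last term equal to $\delta$, which proves (1).

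The output has law $A_{p_*q^2}(S)=A_p(S)$, and Step 1 bounds the number of credits. ∎

### A.3 The Instance for Theorems 7 and 9

The construction has two parameters, $s\in(0,p/5]$ and $\theta\in(0,x]$, where $x=p-4s$. Each proof will choose them as functions of $p$ and $\varepsilon$. Set
$$
\Gamma=\lceil1/s\rceil,\quad
g=\Big\lceil\max\Big\{\frac2{\theta s^2},\frac4{s^3}\Big\}\Big\rceil,\quad
d=\Gamma g,\quad
\kappa=\lceil(p-2s)d\rceil,\quad
L_\ell=\lceil8/s^2\rceil\,\Gamma^\ell.
$$
Note that $\Gamma\ge5$ and $\kappa-g\ge(p-3s)d$.

**The graph.** A *tower* of depth $D$ has layers $0,\dots,D$, with $L_\ell$ nodes in layer $\ell$. Nodes in layer $D$ are *leaves*. The tower has at most $2L_D$ nodes.

We use one external result. For every $g\ge3$ and every $L$, there is a $g$-regular bipartite multigraph with $L$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{g-1}$ (Marcus, Spielman and Srivastava, 2018).

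Split layer $\ell+1$ into $\Gamma$ equal parts, and join each part to layer $\ell$ by such a graph. Every non-leaf then has $d$ edges to children. Every node outside layer $0$ has $g$ edges to parents.

For a subset $Y$ of layer $\ell+1$ and a node $u$ in layer $\ell$, let $f_Y(u)$ be the fraction of the child edges of $u$ that end in $Y$. Apply the singular value bound to each part and use convexity. This shows that the average of $(f_Y(u)-|Y|/L_{\ell+1})^2$ over $u$ is at most $1/g$. Hence
$$
\big|f_Y(u)-|Y|/L_{\ell+1}\big|<s\quad\text{for all but a }\min\{\theta/2,\ s/4\}\text{ fraction of layer }\ell. \tag{8}
$$

**The data set.** Take $b$ disjoint towers and a finite field $\mathbb F$ of size $Q\ge d$. Label the child edges $e$ of each node by distinct elements $\alpha_e\in\mathbb F$.

An *address* is a polynomial over $\mathbb F$ of degree less than $\kappa$. A record is a triple $(u,a,m)$ consisting of a node, an address and a message $m\in\mathbb F^g$.

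Give each non-leaf $u$ an independent uniform address $a_u$, and give each leaf the address $0$. Let $m_u$ list the values $a_v(\alpha_e)$ over the $g$ edges $e$ joining $u$ to a parent $v$. In layer $0$, put $m_u=0$. The random data set $S_0$ contains:

- the *active* record $z_u=(u,a_u,m_u)$, for each node $u$;
- a *decoy* $(u,a,m)$ with an independent uniform message, for each non-leaf $u$ and each address $a\ne a_u$.

Thus $|S_0|\le2bL_DQ^\kappa$. For a set $\Delta$ of nodes, write $S^\Delta=S_0\setminus\{z_u:u\in\Delta\}$.

**The model.** On any input, $A$ processes each tower from the leaves upward.

- Every leaf is *decoded*, with address $0$.
- A decoded node is *found* if the input contains exactly one record with that node and the decoded address.
- A non-leaf is decoded if at least $\kappa$ of its child edges end at found nodes. Its address is interpolated from the message symbols on the first $\kappa$ such edges.

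The output bit of a tower is $1$ if at least $xL_0$ nodes of layer $0$ are found.

The model does not depend on the random choices that define $S_0$. On a subset of $S_0$, induction shows that every decoded address is correct. A node $u$ is then found exactly when it is decoded and $z_u$ is present.

**Notation.** Fix an $(\varepsilon,\delta)$-CCA mechanism, with $\delta>0$, that is $\eta$-faithful to $A_p$. Suppose that $\mathbb E_S|R|\le k$ whenever $|S|\le2bL_DQ^\kappa$. For a given tower, let $X_\ell$ be the fraction of nodes $u$ in layer $\ell$ with $z_u\in R$, and put
$$
\Psi_\ell(\Delta)=\mathbb P_{S^\Delta}\{X_\ell\ge x\}.
$$
Probabilities of the form $\mathbb P_S$ are over the mechanism alone, with the addresses and decoys held fixed.

Our first lemma shows that the cascade starts.

**Lemma 12.** *There is $\delta_*=\delta_*(\varepsilon,s)>0$ such that, if $\delta,\eta\le\delta_*$ and $\Delta$ has at most one node in each layer, then $\Psi_0(\Delta)\ge1/2$ in every tower.*

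*Proof.* Run $A$ on a $p$-subsample of $S^\Delta$. Suppose that $\ell=D$, or that at least a $p-s$ fraction of layer $\ell+1$ is found. By (8), at least a $1-s/4$ fraction of layer $\ell$ is decoded.

Conditionally on the deeper layers, the number of nodes found in layer $\ell$ is binomial. Its variance is at most $L_\ell/4$, and its mean is at least
$$
p\big((1-s/4)L_\ell-1\big)\ge(p-s/2)L_\ell.
$$
By Chebyshev's inequality, it falls below $(p-s)L_\ell$ with probability at most $1/(s^2L_\ell)$. These bounds sum to at most $1/4$. The mechanism therefore outputs $1$ for this tower with probability at least $3/4-\eta$.

If $X_0<x$, then $R$ avoids the active records of some set $W$ of more than $(1-x)L_0$ nodes in layer $0$. On every subset of $S^{\Delta\cup W}$, the model outputs $0$ for this tower. By (2) and a union bound over $W$, the probability that the bit is $1$ while $X_0<x$ is at most $2^{L_0}e^{\varepsilon L_0}(\eta+L_0\delta)$. Hence
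$$
\Psi_0(\Delta)\ge\tfrac34-\eta-2^{L_0}e^{\varepsilon L_0}(\eta+L_0\delta),
$$
which is at least $1/2$ when $\delta_*$ is small enough. ∎

Call a set $W$ of children of a non-leaf $u$ a *cut* of $u$ if fewer than $\kappa-g$ child edges of $u$ end outside $W$. Deleting the active records of a cut hides $z_u$ among its decoys. To quantify this, define
$$
\mathrm{leak}(\Delta)=\sum_{u\text{ non-leaf}}\ \sum_{W\text{ a cut of }u}\mathbb P_{S^{\Delta\cup W}}\{z_u\in R\}.
$$

**Lemma 13.** *For every fixed $\Delta$, the expectation of $\mathrm{leak}(\Delta)$ over the addresses and decoys is at most $2^{d+1}bL_Dk/Q$.*

*Proof.* The sum has at most $2bL_D\cdot2^d$ terms, so it suffices to bound the mean of each by $k/Q$. Fix $u$ and $W$. We may assume $u\notin\Delta$, since otherwise the term is zero.

Let $\mathcal C$ be the set of addresses $a$ such that:

1. $a(\alpha_e)=a_u(\alpha_e)$ for every child edge $e$ of $u$ that ends outside $\Delta\cup W$; and
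2. $(u,a,m_u)\in S_0$.

Condition on $S^{\Delta\cup W}$ and on all addresses other than $a_u$. This determines $m_u$ and the values in condition 1, so it determines $\mathcal C$.

The likelihood of $a_u=a$ is zero outside $\mathcal C$. It is constant on $\mathcal C$, because the decoy messages are independent and uniform. Thus $a_u$ is conditionally uniform on $\mathcal C$. The mechanism sees only $S^{\Delta\cup W}$, so it credits $z_u$ with conditional probability at most $k/|\mathcal C|$.

Condition 1 prescribes at most $\kappa-g-1$ evaluations, so it is met by $J\ge Q^{g+1}$ addresses. Each of these, other than $a_u$, meets condition 2 independently with probability $Q^{-g}$. Therefore
$$
\mathbb E\frac1{|\mathcal C|}=\mathbb E\frac1{1+\mathrm{Bin}(J-1,Q^{-g})}\le\frac{Q^g}{J}\le\frac1Q.\qquad∎
$$

The last lemma shows that the cascade continues.

**Lemma 14.** *Let $K=2e^{\varepsilon d}(1+d2^d)/\theta$. If $\mathrm{leak}(\Delta)\le\delta$, then in every tower and for every $\ell<D$,*
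$$
\Psi_\ell(\Delta)\le\mathbb P_{S^\Delta}\{X_\ell\ge\theta\}\le\Psi_{\ell+1}(\Delta)+K\delta.
$$

*Proof.* The first inequality holds because $\theta\le x$.

Call $u$ *unsupported* if $z_u\in R$ and the children $v$ with $z_v\notin R$ form a cut of $u$. By (2) and a union bound over cuts,
$$
\mathbb P_{S^\Delta}\{u\text{ is unsupported}\}
\le\sum_We^{\varepsilon d}\big(\mathbb P_{S^{\Delta\cup W}}\{z_u\in R\}+d\delta\big)
\le e^{\varepsilon d}(1+d2^d)\,\delta.
$$

Suppose that $X_\ell\ge\theta$ and $X_{\ell+1}<x$. By (8), all but a $\theta/2$ fraction of layer $\ell$ have fewer than $(p-3s)d\le\kappa-g$ edges to children whose active records are credited. At least a $\theta/2$ fraction of layer $\ell$ is then unsupported. By Markov's inequality, this has probability at most $K\delta$. ∎

### A.4 Proof of Theorem 7

Take $s=p/5$ and $\theta=x=p/5$. Let
$$
\delta_0=\min\{\delta_*,\ 1/(4K)\},\qquad D=\lfloor1/(4K\delta)\rfloor.
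$$
Let $Q$ be the least power of two exceeding $2^{d+1}b^2L_D^2/\delta$. Then $2bL_DQ^\kappa\le(b\,e^{1/\delta})^C$ for a constant $C=C(p,\varepsilon)$.

Let $k$ be the largest value of $\mathbb E_S|R|$ over data sets of size at most $2bL_DQ^\kappa$. We claim that $k\ge bxL_D/4$.

We may assume $k\le bL_D$. By Lemma 13, some choice of addresses and decoys has $\mathrm{leak}(\emptyset)\le\delta$. For this choice, Lemmas 12 and 14 give
$$
\Psi_D(\emptyset)\ge\tfrac12-DK\delta\ge\tfrac14
$$
in each of the $b$ towers. Hence $\mathbb E_{S_0}|R|\ge bxL_D/4$, proving the claim.

Finally, $xL_D/4\ge2\Gamma^D/s\ge5^{D+1}\ge e^{1/(4K\delta)}$. ∎

### A.5 Proof of Theorem 9

*Step 1: Parameters.* Take $b=1$. Choose $s\le p/5$ so small that $e^\varepsilon(1-x)<1$, and define $\gamma\in(0,1)$ by
$$
e^\varepsilon(1-x)=(1-\gamma)^3.
$$
Set $\theta=\min\{x,\gamma^2/6\}$ and $\delta=\delta_0=\min\{\delta_*,\ \gamma\theta/(K+1)\}$.

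For a depth $D\ge2$, let $Q$ be the least power of two exceeding
$$
2^{d+1}DL_D^2(2/\gamma)^D/\delta.
$$
Then $2L_DQ^\kappa\le e^{CD}$ for a constant $C=C(p,\varepsilon)$.

We show that the bound $k=\theta xL_D$ is impossible. The theorem then follows by taking $D=\lfloor(\log n)/C\rfloor$. So assume this bound. By Markov's inequality, $\Psi_D(\emptyset)\le\theta$.

*Step 2: One deletion moves the bound up one layer.* Suppose that $\Delta$ has no node in layer $\ell$, that $\mathrm{leak}(\Delta)\le\delta$, and that $\Psi_{\ell+1}(\Delta)\le\theta$. We claim that at least a $\gamma/2$ fraction of the nodes $u$ in layer $\ell$ satisfy
$$
\Psi_\ell(\Delta\cup u)\le\theta. \tag{9}
$$

Put $\theta'=\theta+K\delta\le2\theta$. Lemma 14 gives $\mathbb P_{S^\Delta}\{X_\ell\ge\theta\}\le\theta'$. Define
$$
\mu_u=\mathbb P_{S^\Delta}\{z_u\in R\},\qquad
\nu_u=\mathbb P_{S^\Delta}\{X_\ell\ge x,\ z_u\notin R\}.
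$$
Averaging over the layer,
$$
\frac1{L_\ell}\sum_u\mu_u=\mathbb E_{S^\Delta}X_\ell\le\theta+\theta'\le\frac{\gamma^2}2,
$$
$$
\frac1{L_\ell}\sum_u\nu_u=\mathbb E_{S^\Delta}\big[(1-X_\ell)\mathbf 1\{X_\ell\ge x\}\big]\le(1-x)\theta'.
$$
At most a $\gamma/2$ fraction of nodes have $\mu_u>\gamma$. At most a $1-\gamma$ fraction have $\nu_u>(1-x)\theta'/(1-\gamma)$. For each remaining node, the second inequality of (1) gives
$$
\Psi_\ell(\Delta\cup u)\le e^\varepsilon\frac{\nu_u}{1-\mu_u}+\delta\le(1-\gamma)\theta'+\delta\le\theta-\gamma\theta+(K+1)\delta\le\theta.
$$
This proves the claim.

*Step 3: Reaching the top.* For $1\le\ell<D$, draw a uniform node $u_\ell$ from layer $\ell$, independently of everything else. Put $\Delta_\ell=\{u_\ell,\dots,u_{D-1}\}$ and $\Delta_D=\emptyset$.

Say that stage $\ell$ *succeeds* if the hypotheses of Step 2 fail for $\Delta_{\ell+1}$, or if $\Psi_\ell(\Delta_\ell)\le\theta$. Given the addresses, the decoys and $\Delta_{\ell+1}$, stage $\ell$ succeeds with probability at least $\gamma/2$, by (9). All stages therefore succeed with probability at least $(\gamma/2)^D$.

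By Lemma 13, Markov's inequality and the choice of $Q$,
$$
\mathbb P\big\{\mathrm{leak}(\Delta_\ell)>\delta\text{ for some }1\le\ell\le D\big\}\le\frac{2^{d+1}DL_Dk}{Q\delta}<(\gamma/2)^D.
$$
So there is an outcome in which every stage succeeds and every $\mathrm{leak}(\Delta_\ell)$ is at most $\delta$.

For that outcome, induction from $\Psi_D(\emptyset)\le\theta$ gives $\Psi_1(\Delta_1)\le\theta$. Lemma 14 then gives $\Psi_0(\Delta_1)\le2\theta\le1/3$, contradicting Lemma 12. ∎

### A.6 Proof of Corollary 8

The upper bound follows from Theorem 6 and $k^*\le n$.

For the lower bound, let $\delta'=\max\{\delta,\ C/\log n\}$, with $C$ from Theorem 7. For large $n$, we have $\delta'\le\delta_0$ and $e^{C/\delta'}\le n$. Every $(\varepsilon,\delta)$-retrofit is also an $(\varepsilon,\delta')$-retrofit, so $k^*\ge e^{c/\delta'}$. ∎

### A.7 Proof of Corollary 10

If $p>1-e^{-\varepsilon}$, apply Theorem 9 and pad the output with zeros.

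If $p\le1-e^{-\varepsilon}$, apply Theorem 6 with parameters $(\varepsilon+\delta/2,\ \delta/2)$. For $u,v\in[0,1]$, the inequality $u\le e^{\varepsilon+\delta/2}v+\delta/2$ implies
$$
u\le e^{-\delta/2}u+\delta/2\le e^\varepsilon v+\delta.
$$
The resulting mechanism is therefore an $(\varepsilon,\delta)$-retrofit. ∎

### A.8 Proof of Corollary 11

Let $\delta_1=\min\{1,\ \delta/(3(e^\varepsilon-1))\}$, and consider Algorithm 1 with $\tau=\sqrt{8\pi\omega}/\delta_1$.

Suppose we change the law of $R$ by at most $\delta_1$ in total variation on every input, while still drawing $y$ exactly and independently. Then (7) holds with error $3\delta_1$. Step 4 of Appendix A.2 therefore still gives an $(\varepsilon,\delta)$-retrofit. On an input of size $n$, we make three changes.

1. Ignore all sets with $|T|>r$, where $r$ is the least positive integer with $e^\tau2^{-r}b\omega/2\le\delta_1/4$. By (3), this costs at most $\delta_1/4$.
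2. Replace the remaining norms $\|\hat h_S(T)\|$ by nonnegative estimates that are all within $\zeta=\frac{\delta_1}4e^{-\tau/2}(n+1)^{-r/2}$, except with probability $\delta_1/4$. There are at most $(n+1)^r$ such norms. By (6), this costs at most $\delta_1/2$.
3. Return $R=\emptyset$ whenever $|R|>b\omega e^\tau/\delta_1$. Under the original law this event has probability at most $\delta_1/4$, so the change costs a further $\delta_1/4$.

The third change gives the stated cap. It remains to compute the estimates.

Each coordinate of $h(V)$ is a distance between two distributions on $2^b$ points, and each distribution can be sampled with one run of $A$. Each of the at most $n$ nonzero coordinates of $\hat h_S(T)$ is the mean of a variable bounded by $\max\{\omega,1/\omega\}^{r/2}$. Since $r$ does not depend on $n$, Hoeffding's inequality and a union bound show that $\mathrm{poly}(n)$ runs suffice. ∎
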